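# Covers of Bounded Diversity: Existence and Distributed Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph has diversity at most $D$ if its edges can be covered by cliques so that every node lies in at most $D$ of them. The ruling set algorithm of Kuhn, Maus and Weidner for such graphs assumes that the nodes are given a cover. We ask how much structure this assumption really contains.

First, if clusters of bounded radius may replace cliques, bounded neighborhood independence is enough. Every graph with neighborhood independence $\theta$ has a cover of radius $\theta$ and diversity at most $2\theta^\theta$. It also has a $2\theta$-spanner with at most $\theta n$ edges, and the factor $\theta$ in the number of edges is optimal for every constant stretch.

Second, the cover need not be given. In graphs of diversity $D$, a clique cover of diversity $2^{O(D\log D)}$ can be computed deterministically in $O(1)$ rounds of the LOCAL model and in $D^{O(D)}$ rounds of the CONGEST model, with unrestricted local computation. An exponential loss is necessary: for fixed $D$, diversity below $2^{D/2}$ requires $\Omega(\log^* n)$ rounds. In contrast, a randomized LOCAL algorithm with $O(\log D)$ rounds puts every node in only $\mathrm{poly}(D)$ cliques in expectation.

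## 1 Introduction, Motivation & Related Work

This paper studies which graphs have covers of bounded diversity and how fast a network can find one.

**The Models.** The network is an $n$-node graph $G=(V,E)$ with maximum degree at most $\Delta$ and unique $O(\log n)$-bit IDs. In each synchronous round, every node may send a message to each neighbor. Messages are unbounded in the LOCAL model and have $O(\log n)$ bits in the CONGEST model. Local computation is unrestricted, and Sections 3 and 4 use exhaustive search. Nodes know $n$ and upper bounds on the other graph parameters. We write $N[v]=N(v)\cup\{v\}$ and $N[X]=\bigcup_{v\in X}N[v]$.

**Covers and Diversity.** A *cover* of $G$ is a family of node sets, called *clusters*, such that every node and every edge lies within some cluster. Its *diversity* is the largest number of clusters that contain one node. It has *radius* $\rho$ if every cluster lies within distance $\rho$ in $G$ of a single node. It is a *clique cover* if all clusters are cliques. An algorithm computes a cover if every node learns the names of its clusters.

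The *diversity of $G$* is the least diversity of a clique cover. It does not increase in induced subgraphs. The graphs of diversity at most $D$ are exactly the line graphs of hypergraphs of rank at most $D$, with repeated hyperedges allowed.

The *neighborhood independence* of $G$ is the largest size of an independent subset of any $N[v]$. It is at most the diversity. A *$t$-spanner* is a spanning subgraph in which the endpoints of every edge of $G$ have distance at most $t$.

**The Relevance of Covers.** Barenboim, Elkin and Maimon introduced diversity into distributed computing to obtain faster coloring algorithms [BEM17]. Given a clique cover of diversity $D$, Kuhn, Maus and Weidner compute a $(D+4)$-ruling set in $O(D+\log^* n)$ CONGEST rounds [KMW18]. In both works, a clique acts as one agent that decides for its members. In the LOCAL model, any cluster of bounded radius can do the same.

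This suggests a question that, to our knowledge, has not been asked. *Is bounded diversity a stronger assumption than bounded neighborhood independence, once cliques are relaxed to clusters of bounded radius?* Its algorithmic counterpart is how much diversity is lost when the nodes have to find the cover themselves.

**Previous Work on Covers.** In graph theory, diversity is called the local clique cover number. Deciding whether it is at most $D$ is NP-complete for every fixed $D\ge4$ [PRT81]. Javadi, Maleki and Omoomi showed that it can be $\Omega(n/\log n)$ in graphs with neighborhood independence two [JMO12]. For cliques, the two parameters are therefore far apart.

The upper bound of [JMO12] for claw-free graphs covers the edges by the neighborhoods of a maximal independent set (MIS) and by the components of the remaining edges. This implicitly gives bounded radius and bounded diversity for neighborhood independence two. It is the closest precedent for our first theorem that we know.

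Bounded neighborhood independence has been studied extensively for distributed coloring, e.g., in [BE11, FK25]. Unlike bounded growth, it allows arbitrarily large independent sets within distance two of a node.

General graphs have covers of radius $O(k)$ and diversity $O(kn^{1/k})$ [AP90], and $(2k-1)$-spanners with $O(n^{1+1/k})$ edges [ADD+93]. Graphs of high girth show that a factor $n^{\Omega(1/k)}$ is needed in both. Linear or nearly linear spanners of constant stretch are known for several classes of geometric intersection graphs [CT22, CH23].

When no cover is provided, [BEM17] uses all maximal cliques. An example in [KMW18] shows that this can give diversity $\Omega(\Delta)$ even in line graphs. That paper leaves open, in both models, whether a good cover can be computed efficiently. We know of no published distributed algorithm that, for general $D$, finds a clique cover whose diversity depends only on $D$.

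**Contributions.** Our first result shows that bounded neighborhood independence suffices.

**Theorem 1.1.** *Every graph with neighborhood independence at most $\theta$ has a cover of radius $\theta$ and diversity at most $2\theta^\theta$, and a $2\theta$-spanner with at most $\theta n$ edges. In the LOCAL model, both can be computed with $\theta$ MIS computations on subgraphs and $O(\theta)$ further rounds.*

Thus every graph of bounded neighborhood independence becomes the line graph of a hypergraph of bounded rank after adding edges between nodes at bounded distance. With the MIS algorithm of [GG24], the construction takes $\theta\cdot\widetilde O(\log^{5/3}n)$ deterministic rounds. The bound $\theta n$ is asymptotically tight, including its constant (Remark 2.4).

The proof uses a version of the proposal technique of [KMW18] that needs no cliques: every node proposes the greedy independent set of its own neighborhood. For Theorem 1.1, the order used by the greedy rule is chosen carefully. If the graph has bounded diversity, every order works, and no symmetry breaking is needed.

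**Theorem 1.2.** *Let $D\ge2$. In graphs of diversity at most $D$, a clique cover of diversity at most $D^{6D}$ can be computed deterministically in $O(1)$ rounds in the LOCAL model, where the constant does not depend on $D$, and in $D^{O(D)}$ rounds in the CONGEST model.*

Hence any algorithm that works with an arbitrary given clique cover can be run without one, with $D^{6D}$ in place of $D$. In constant time, this loss is optimal up to a factor $O(\log D)$ in the exponent.

**Theorem 1.3.** *Fix $D\ge2$ and $\rho\ge1$. Computing a cover of radius $\rho$ and diversity less than $2^{D/2}$ requires $\Omega(\log^* n)$ rounds in the LOCAL model, even in graphs of diversity at most $D$ and neighborhood independence at most two. This also holds for randomized algorithms with success probability at least $1-1/n$.*

Since $D$ is arbitrary, covers as in Theorem 1.1 cannot be computed in constant time. Randomization gives polynomial bounds if we accept a guarantee in expectation or a factor $\log n$.

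**Theorem 1.4.** *There are randomized LOCAL algorithms with the following guarantees.*

*(a) In graphs of diversity at most $D$, where $D\ge2$, $O(\log D)$ rounds always produce a clique cover. Every node lies in $O(D^5\log D)$ cliques in expectation.*

*(b) In graphs with neighborhood independence at most $\theta$, where $\Delta\ge4$, $O(\log\log\Delta)$ rounds produce a cover of radius $O(\log\log\Delta)$ and diversity $O(\theta^2\log n)$ with probability at least $1-1/n$.*

Even in expectation, and with much more time, a linear bound is impossible.

**Theorem 1.5.** *There is a constant $\varepsilon>0$ such that the following holds for $D\ge6$ and $n\ge D^{1/\varepsilon}$. Suppose that a LOCAL algorithm with at most $\varepsilon\log_D n$ rounds outputs a clique cover with probability at least $1/2$ in all $n$-node graphs of diversity at most $D$. Then, in one of these graphs, some node outputs at least $\lfloor D/2\rfloor^2/4$ clusters in expectation.*

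We do not determine whether the radius in Theorem 1.1 must grow with $\theta$, or whether such a cover can be computed in $O(\log^* n)$ rounds.

**Outline.** Section 2 introduces the proposal rule and proves Theorem 1.1. Section 3 applies the same rule to graphs of bounded diversity. Section 4 contains the randomized algorithms and Section 5 the lower bounds.

## 2 Covers of Graphs with Bounded Neighborhood Independence

In this section, $G$ has neighborhood independence at most $\theta$.

### 2.1 Proposal Technique without Cliques

**Definition 2.1 (Proposals).** Let $\prec$ be a total order on $V$. Starting from $P(v)=\emptyset$, node $v$ repeatedly adds to $P(v)$ the first node of $N[v]\setminus N[P(v)]$, until no such node is left. We say that $v$ *proposes* the nodes of $P(v)$.

A node makes its proposals in increasing order. Three further properties follow from the definition.

- **(P1)** $P(v)$ is an independent subset of $N[v]$, so $1\le|P(v)|\le\theta$.
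- **(P2)** Every $w\in N[v]$ lies in $N[u]$ for some $u\in P(v)$ with $u\preceq w$.
- **(P3)** If $U$ is an initial segment of the order, then $P(v)\cap U$ does not depend on how $V\setminus U$ is ordered.

For (P2), take the first proposal $u$ with $w\in N[u]$. Node $w$ was still available when $u$ was chosen.

### 2.2 Choosing the Order

We construct an order in which short chains of proposals from any two adjacent nodes meet.

**Algorithm:** We build initial segments $\emptyset=V_0\subseteq V_1\subseteq\dots\subseteq V_\theta$ of the order. By (P3), the set $P_i(v)=P(v)\cap V_i$ is known as soon as $V_i$ is ordered. Call an edge $\{v,w\}$ *$i$-settled* if $w\in N[P_i(v)]$ or $v\in N[P_i(w)]$. No edge is $0$-settled. For $i=1,\dots,\theta$, do the following.

1. Let $H_i$ be the graph on $V\setminus V_{i-1}$ formed by the edges that are not $(i-1)$-settled.
2. Compute an MIS $I_i$ of $H_i$.
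3. Obtain $V_i$ by appending the nodes of $I_i$ to $V_{i-1}$ in the order of their IDs.

Finally, append all remaining nodes in the order of their IDs.

**Lemma 2.2.** *Let $1\le i\le\theta$.*

*(a) Every edge with an endpoint in $V_i$ is $i$-settled.*

*(b) Every edge with both endpoints in $V_i$ is $(i-1)$-settled.*

*(c) Every edge is $\theta$-settled.*

*Proof.* (a) If $w\in V_i$ is a neighbor of $v$, then (P2) gives $w\in N[P_i(v)]$.

(b) If an endpoint lies in $V_{i-1}$, use (a). Otherwise both endpoints lie in $I_i$. Then the edge does not belong to $H_i$, so it is $(i-1)$-settled.

(c) By (a), it suffices to consider the edges at a node $v\notin V_\theta$. For every $i$, the maximality of $I_i$ gives a neighbor $x\in I_i$ of $v$ in $H_i$. We have $x\notin N[P_{i-1}(v)]$ by the definition of $H_i$, and $x\in N[P_i(v)]$ by (P2). Hence $|P_i(v)|>|P_{i-1}(v)|$.

It follows that $|P_\theta(v)|\ge\theta$. By (P1), $P_\theta(v)=P(v)$, and so $N[v]\subseteq N[P_\theta(v)]$. ∎

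Let $L_i(v)$ be the set of nodes that can be reached from $v$ by following at most $i$ proposals. That is, $L_0(v)=\{v\}$ and $L_i(v)=\{v\}\cup\bigcup_{u\in P(v)}L_{i-1}(u)$.

**Lemma 2.3.** *If $\{v,w\}$ is $i$-settled, then $L_i(v)\cap L_i(w)\neq\emptyset$.*

*Proof.* We use induction on $i$; the case $i=0$ is vacuous. Without loss of generality, $w\in N[a]$ for some $a\in P_i(v)$. Applying (P2) at $w$ gives a node $b\in P(w)$ with $a\in N[b]$ and $b\preceq a$. Both $a$ and $b$ lie in $V_i$.

Either $a=b$, or $\{a,b\}$ is $(i-1)$-settled by Lemma 2.2(b). In both cases $L_{i-1}(a)$ meets $L_{i-1}(b)$. These sets are contained in $L_i(v)$ and $L_i(w)$, respectively. ∎

**Proof of Theorem 1.1.**

*Cover.* For each node $u$, take the cluster $\{v: u\in L_\theta(v)\}$. It contains $u$ and lies within distance $\theta$ of $u$. By Lemmas 2.2(c) and 2.3, the clusters cover all edges. Node $v$ lies in $|L_\theta(v)|\le\sum_{j=0}^{\theta}\theta^j\le2\theta^\theta$ of them.

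*Spanner.* Keep the edges $\{v,u\}$ with $u\in P(v)\setminus\{v\}$. There are at most $\theta n$ of them. Along these edges, the endpoints of any edge of $G$ reach a common node in at most $\theta$ steps each.

*Runtime.* Each iteration takes one MIS computation and $O(1)$ further rounds. The sets $L_\theta(v)$ are then collected in $O(\theta)$ rounds. ∎

**Remark 2.4.** *For all $\theta,s\ge2$ and $t\ge1$, there is a graph with neighborhood independence at most $\theta$ in which every $t$-spanner has at least $(1-1/s)\theta n$ edges.*

*Proof.* Take a bipartite graph with left degrees $\theta$, right degrees $s$, and girth greater than $2t+2$ [FLS+95]. Let $G$ join two of the $n$ left nodes whenever they have a common neighbor. Then $G$ is the union of $\theta n/s$ edge-disjoint cliques of size $s$, with $\theta$ cliques at each node. By the girth condition, a path of length at most $t$ between two nodes of one clique stays in that clique. A $t$-spanner therefore contains at least $s-1$ edges of each clique. ∎

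## 3 Clique Covers of Bounded Diversity Graphs

In this section, $G$ has diversity at most $D$, where $D\ge2$, and $\prec$ is simply the order of the IDs.

For the analysis, fix a clique cover $Q$ of diversity at most $D$. The nodes do not know it. Let $\sigma(v)$ be the set of cliques of $Q$ that contain $v$. Then
$$1\le|\sigma(v)|\le D,\qquad w\in N[v]\iff\sigma(v)\cap\sigma(w)\ne\emptyset .$$
We use the skew version of Bollobás's theorem on set pairs.

**Lemma 3.1 ([Fra82]).** *Let $A_1,\dots,A_m$ and $B_1,\dots,B_m$ be sets with $|A_i|\le a$ and $|B_i|\le b$. If $A_i\cap B_i=\emptyset$ for all $i$, and $A_j\cap B_i\neq\emptyset$ for all $j<i$, then $m\le\binom{a+b}{a}$.*

### 3.1 Constant Time in the LOCAL Model

The neighbors of a node may make many different proposals. We show that a small set nevertheless contains one proposal of each neighbor.

**Lemma 3.2.** *For every $C\in Q$, at most $\binom{D^2}{D}$ nodes of $C$ are proposed by members of $C$.*

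*Proof.* Let $u_1\prec\dots\prec u_m$ be these nodes, and let $v_i\in C$ propose $u_i$. Let $Z_i$ be the union of the sets $\sigma(z)$ over all $z\in P(v_i)$ with $z\prec u_i$. By (P1), $|Z_i|\le D(D-1)$ and $\sigma(u_i)\cap Z_i=\emptyset$.

For $j<i$ we have $u_j\in C\subseteq N[v_i]$, so (P2) gives $\sigma(u_j)\cap Z_i\ne\emptyset$. Now apply Lemma 3.1. ∎

For $X\subseteq V$, let $\tau(X)$ be the least size of a set that meets $P(w)$ for every $w\in X$. The function $\tau$ is monotone and subadditive.

**Lemma 3.3.** *Every node $v$ satisfies $\tau(N[v])\le D^{4D}$.*

*Proof.* For nonempty $K\subseteq Q$, let $V_K$ be the intersection of the cliques in $K$. Let $t_j$ be the largest value of $\tau(V_K)$ with $|K|=j$, or $0$ if there is no such $K$. No node lies in $D+1$ cliques, so $t_{D+1}=0$. Let $|K|=j\le D$.

*Case 1: every $w\in V_K$ proposes a node that lies in some clique of $K$.* Node $w$ is itself a member of that clique. Lemma 3.2 therefore gives $\tau(V_K)\le D\binom{D^2}{D}\le D^{2D+1}$.

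*Case 2: some $w\in V_K$ proposes no such node.* Then $Z=\bigcup_{u\in P(w)}\sigma(u)$ is disjoint from $K$, and $|Z|\le D^2$. Since $V_K\subseteq N[w]\subseteq N[P(w)]$, every node of $V_K$ lies in a clique of $Z$. Thus $V_K\subseteq\bigcup_{C\in Z}V_{K\cup\{C\}}$, and $\tau(V_K)\le D^2t_{j+1}$.

Hence $t_j\le\max\{D^{2D+1},D^2t_{j+1}\}$, which gives $t_1\le D^{2(D-1)}D^{2D+1}=D^{4D-1}$. Finally, $N[v]$ is a union of at most $D$ cliques of $Q$. ∎

**Lemma 3.4.** *A clique cover of diversity at most $D^{5D}$ can be computed deterministically in $O(1)$ LOCAL rounds.*

**Algorithm:**

1. Each node $v$ computes $P(v)$ and sends it to its neighbors.
2. Each node $v$ chooses a smallest set $M(v)$ that meets $P(w)$ for all $w\in N[v]$.
3. Each node $u$ collects the graph induced by $X_u=\{v:u\in P(v)\cup M(v)\}$. It computes a clique cover $S_u$ of this graph with minimum diversity and informs the nodes of $X_u$.

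The output $\mathcal S$ is the disjoint union of the families $S_u$.

*Proof.* *Cover.* For $w\in N[v]$, there is a node $u\in P(v)\cap M(w)$. Both $v$ and $w$ lie in $X_u$, so some clique of $S_u$ contains them.

*Diversity.* By Lemma 3.3, a node lies in at most $D+D^{4D}$ sets $X_u$. Each $S_u$ has diversity at most $D$, and $D(D+D^{4D})\le D^{5D}$.

*Runtime.* The set $P(v)$ depends only on $G[N[v]]$ and its IDs. Every element of $M(v)$ is proposed by a node of $N[v]$, so $X_u$ lies within distance two of $u$. ∎

### 3.2 From LOCAL to CONGEST

With small messages, a node $u$ may be unable to collect $G[X_u]$. We therefore split the problem into instances that consist of two cliques, and use the bandwidth inside the larger one. We may assume $D\le n$.

The next lemma is a variant of the graph reconstruction theorem of Montealegre, Perez-Salazar, Rapaport and Todinca for the congested clique [MPRT17]. As in their work, we use a fingerprint that is injective on the possible inputs.

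**Lemma 3.5.** *Let $A$ and $B$ be disjoint cliques with $|A|\ge|B|$. Suppose that every node of $A$ knows $A$ and its own neighbors in $B$. Then all nodes of $A$ can learn all edges between $A$ and $B$ in $O(D)$ deterministic CONGEST rounds, using only edges inside $A$.*

*Proof.* Let $\mathcal F$ be the set of tuples $(N(v)\cap B)_{v\in A}$ that are possible given $A$, $D$ and $n$. A tuple is determined by the IDs in $B$ and by at most $D$ clique indices from $\{1,\dots,2D|A|\}$ for each node of $A\cup B$. So we can fix a multiple $\ell$ of $|A|$ with $2\log_2|\mathcal F|\le\ell=O(D|A|\log n)$.

For each $v\in A$, take an independent uniformly random function $g_v$ from sets of IDs to $\{0,1\}^\ell$. The fingerprint of a tuple $(r_v)_{v\in A}$ is $\bigoplus_v g_v(r_v)$. Two distinct tuples have the same fingerprint with probability $2^{-\ell}$. By a union bound, some choice of functions makes the fingerprint injective on $\mathcal F$. All nodes of $A$ use the lexicographically first such choice.

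Node $v$ splits $g_v(N(v)\cap B)$ into $|A|$ pieces of $O(D\log n)$ bits and sends the $j$th piece to the $j$th node of $A$. That node adds the pieces modulo two and sends the sum to all of $A$. Every node now knows the fingerprint, and hence the tuple. ∎

**Lemma 3.6.** *Let $Y\subseteq N(u)$, and suppose that every node of $Y\cup\{u\}$ knows its neighbors in $Y$. Then $u$ can learn $G[Y]$ in $2^{O(D)}$ deterministic CONGEST rounds, using only edges of $G[Y\cup\{u\}]$.*

*Proof.* We show by induction that $O(\alpha D^24^D)$ rounds suffice if $G[Y]$ has independence number at most $\alpha$. The case $\alpha=0$ is trivial, and $\alpha=D$ gives the lemma.

*Splitting $Y$.* Node $u$ numbers the nodes of $Y$ consecutively and tells each of them its number and $|Y|$. Neighbors exchange their numbers. Each $w\in Y$ can then identify, by its number, the first node $z(w)$ of $Y\setminus N[w]$. It sets $z(w)=\bot$ if there is none, and announces the result.

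Let $z_1<\dots<z_m$ be the values other than $\bot$ that occur, with $z(w_i)=z_i$. Then $\sigma(z_i)\cap\sigma(w_i)=\emptyset$, and $\sigma(z_j)\cap\sigma(w_i)\neq\emptyset$ for $j<i$. Lemma 3.1 gives $m\le4^D$.

*Recursion.* The nodes with value $\bot$ form a clique. The class of nodes with value $z_i$ is disjoint from $N[z_i]$, so its independence number is at most $\alpha-1$. By induction, $u$ learns the graphs induced by all these classes. The recursive calls use disjoint edges and run in parallel.

Every subset of $N[u]$ can be partitioned into at most $D$ cliques. So $u$ can now partition $Y$ into at most $D4^D+1$ cliques $A_1,A_2,\dots$, ordered by nonincreasing size. It tells each node its index, and neighbors exchange these indices.

*Merging.* For all $i$ in parallel, and for each $j>i$ in turn, apply Lemma 3.5 to $A_i$ and $A_j$. The nodes of $A_i$ also send their pieces of the fingerprint to $u$, which knows $A_i$ and can decode it. This takes $O(D^24^D)$ rounds. ∎

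**Proof of Theorem 1.2.** The claim for the LOCAL model is Lemma 3.4. In the CONGEST model we proceed in four steps.

*Proposals.* After each proposal, $v$ sends the proposed ID to its neighbors. Each neighbor answers whether that node lies in its own closed neighborhood. Thus all sets $P(v)$ are computed, and known to the neighbors, in $O(D)$ rounds.

*Blocks.* Let $Y_u=\{v:u\in P(v)\}\subseteq N[u]$. By Lemma 3.6 applied to $Y_u\setminus\{u\}$, each node $u$ learns $G[Y_u]$. An edge at $v$ is used only by the instances with $u\in P(v)\cup\{v\}$, so all instances together take $2^{O(D)}$ rounds. Node $u$ partitions $Y_u$ into at most $D$ cliques, which we call *blocks*, and informs their members. Every node lies in at most $D$ blocks.

*Pairs of blocks.* Neighbors exchange the names of their blocks. Each node $v$ chooses a smallest family $\mathcal B(v)$ of blocks whose union contains $N[v]$, and announces it. By Lemma 3.3, $|\mathcal B(v)|\le D^{4D+1}$. For distinct blocks $A$ and $B$, call an edge $\{v,w\}$ an *$(A,B)$-link* if
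$$v\in A\setminus B,\qquad w\in B\setminus A,\qquad B\in\mathcal B(v),\qquad A\in\mathcal B(w).$$
Every edge that lies within no block is a link. Let $A'\subseteq A$ and $B'\subseteq B$ be the sets of endpoints of the $(A,B)$-links. They are disjoint cliques, and each of their nodes has a neighbor on the other side.

A node takes part in at most $D^{4D+2}$ such pairs and announces them to its neighbors. Each node of $A'$ then knows $A'$ and its neighbors in $B'$, and it learns $|B'|$ over a link. The same holds with the sides exchanged.

*Covering a pair.* The larger side, say $A'$, applies Lemma 3.5; ties are broken by block names. Its nodes then know $G[A'\cup B']$. They all compute the same clique cover of this graph with diversity at most $D$, and tell each neighbor in $B'$ the names of that neighbor's cliques. A name consists of two block names and an index, so it has $O(\log n)$ bits.

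The output consists of the blocks and the cliques of all pairs. It is a clique cover of diversity at most $D+D^{4D+3}\le D^{6D}$. Each pair needs $O(D)$ rounds and each edge serves at most $D^{4D+2}$ pairs, so the total time is $D^{O(D)}$. ∎

## 4 Randomized Covers of Polynomial Diversity

We replace the list of clusters of a node by a vector, improve the vectors by local averaging, and then sample new clusters from them. Throughout, $G$ has neighborhood independence at most $\theta$.

**Definition 4.1 (Vector cover).** A *vector cover of quality $\kappa\in(0,1]$* assigns to each node $v$ a nonnegative unit vector $\xi_v\in\mathbb R^V$ such that $\langle\xi_v,\xi_w\rangle\ge\kappa$ for every edge $\{v,w\}$.

**Lemma 4.2.** *Consider a vector cover of quality $\kappa$ and a nonempty set $X\subseteq V$ with independence number at most $\alpha$. Some nonnegative combination $c_X$ of the vectors $\xi_w$, $w\in X$, is a unit vector with $\langle c_X,\xi_w\rangle\ge\sqrt{\kappa/\alpha}$ for all $w\in X$.*

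*Proof.* Let $m=\sum_{w\in X}\pi_w\xi_w$ be the point of least norm in the convex hull of these vectors. By the Motzkin–Straus theorem [MS65], two independent samples from any distribution on $X$ are equal or adjacent with probability at least $1/\alpha$. All inner products are nonnegative, so $\|m\|^2\ge\kappa/\alpha$.

The minimality of $m$ gives $\langle m,\xi_w-m\rangle\ge0$ for all $w\in X$. Hence $c_X=m/\|m\|$ satisfies $\langle c_X,\xi_w\rangle\ge\|m\|$. ∎

**Lemma 4.3.** *Let $f\ge2$. A vector cover of quality $1/f$ can be transformed into one of quality $1/(2\theta)$ in $\lceil\log_2\log_2f\rceil$ LOCAL rounds. In each round, the largest distance between a node and an element of the support of its vector grows by at most one.*

**Algorithm:** In each round, node $v$ computes $c_v=c_{N[v]}$ and replaces its vector by
$$\xi'_v(p)=\sqrt{\big(\xi_v(p)^2+c_v(p)^2\big)/2}\qquad(p\in V).$$

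*Proof.* The new vectors are nonnegative unit vectors, and the claim about supports is immediate. Let the current quality be $\kappa$, and let $\{v,w\}$ be an edge. The Cauchy–Schwarz inequality in each coordinate and Lemma 4.2 give
$$\langle\xi'_v,\xi'_w\rangle\ \ge\ \tfrac12\big(\langle\xi_v,c_w\rangle+\langle c_v,\xi_w\rangle\big)\ \ge\ \sqrt{\kappa/\theta}.$$
So each round replaces $\theta\kappa$ by its square root. After $t$ rounds, $\theta\kappa\ge f^{-1/2^t}$. This is at least $1/2$ once $2^t\ge\log_2f$. ∎

We round with shared random thresholds, a standard form of correlated sampling (cf. [Bro97]). Every node $p$ draws $r_p$ uniformly from $[0,1]$. For a parameter $\lambda$ and a nonnegative unit vector $x$, let $R(x)=\{p:r_p<\lambda x(p)^2\}$.

**Lemma 4.4.** *Nonnegative unit vectors $x,y$ satisfy $\mathbb E|R(x)|\le\lambda$ and*
$$\Pr[R(x)\cap R(y)=\emptyset]\le\exp\big(-\lambda\langle x,y\rangle^2/2\big).$$

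*Proof.* The first claim follows from $\sum_px(p)^2=1$. Let $\mu=\sum_p\min\{x(p),y(p)\}^2$. By independence, the two sets are disjoint with probability at most $e^{-\lambda\mu}$. By the Cauchy–Schwarz inequality, $\langle x,y\rangle^2\le\mu\sum_p\max\{x(p),y(p)\}^2\le2\mu$. ∎

**Proof of Theorem 1.4(a).** Compute the cover $\mathcal S$ of Lemma 3.4. Say that $v$ *owns* a clique $C\in S_u$ if $v\in C$ and $u\in P(v)$. Every node owns between $1$ and $D^2$ cliques. The proof of Lemma 3.4 shows that every edge at $v$ lies in a clique owned by $v$.

The normalized indicator vectors of the sets $P(v)\cup M(v)$ form a vector cover of quality $1/(2D^{4D})$. By Lemma 4.3, $O(\log D)$ rounds raise the quality to $1/(2D)$. For each $C\in\mathcal S$, compute the vector $c_C$ of Lemma 4.2 with $\alpha=1$.

Sample with $\lambda=20D^2\ln D$. Say that $w\in C$ *misses* $C$ if $R(\xi_w)\cap R(c_C)=\emptyset$. By Lemma 4.4, this has probability at most $e^{-\lambda/(4D)}=D^{-5D}$. We output two kinds of cliques.

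1. For each $C\in\mathcal S$, output the set of nodes of $C$ that own or miss $C$.
2. For each node $p$, let $W_p$ be the set of nodes $v$ such that $p\in R(\xi_v)$, or $p\in R(c_C)$ for a clique $C$ owned by $v$. Output a clique cover of $G[W_p]$ with diversity at most $D$.

*Cover.* Every node lies in a clique of the first kind. Let the edge $\{v,w\}$ lie in a clique $C$ owned by $v$. If $w$ misses $C$, a clique of the first kind covers the edge. Otherwise $v,w\in W_p$ for any $p\in R(\xi_w)\cap R(c_C)$.

*Diversity.* A node lies in at most $D^{5D}$ cliques of $\mathcal S$. In expectation it therefore lies in at most $D^2+1$ cliques of the first kind, and in at most $D(D^2+1)\lambda=O(D^5\log D)$ cliques of the second kind.

*Runtime.* The set $W_p$ lies within distance $O(\log D)$ of $p$, so $p$ can compute and distribute its cover in $O(\log D)$ rounds. ∎

**Proof of Theorem 1.4(b).** The normalized indicator vectors of the sets $N[v]$ have quality $1/(\Delta+1)$. Apply Lemma 4.3, sample with $\lambda=32\theta^2\ln n$, and output the clusters $\{v:p\in R(\xi_v)\}$. The time and the radius are $O(\log\log\Delta)$.

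By Lemma 4.4, each node or edge is uncovered with probability at most $n^{-4}$. By a Chernoff bound, $|R(\xi_v)|>6\lambda$ has probability at most $2^{-6\lambda}$. A union bound completes the proof. ∎

## 5 Lower Bounds

For covers of radius $\rho$, we may assume that each node outputs its clusters as sets of IDs. This costs $2\rho$ additional rounds, which we include in the runtime $T$.

### 5.1 Exponential Diversity without Symmetry Breaking

Let $k=2^{D-1}$. Let $G_N$ be the graph on $\{0,\dots,N-1\}$ in which $x$ and $y$ are adjacent if $0<|x-y|<k$. Its neighborhood independence is at most two. Graphs of this kind are known to have diversity logarithmic in their degree [JMO12]. We include the short argument that we need.

**Lemma 5.1.** *The graph $G_N$ has diversity at most $D$.*

*Proof.* Write node $bk+i$ as $(b,i)$, where $0\le i<k$ is viewed as a string of $D-1$ bits. For each $b$, the nodes $(b,i)$ form a clique. All other edges join $(b,i)$ to $(b+1,i')$ with $i'<i$.

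For each $b$ and each string $s$ of length less than $D-1$, take the clique
$$\{(b,i): i\text{ starts with }s1\}\ \cup\ \{(b+1,i'): i'\text{ starts with }s0\}.$$
These cliques cover the remaining edges. Each bit of $i$ accounts for at most one of them at $(b,i)$. ∎

This cover is not invariant under shifts. A Ramsey argument in the style of Naor and Stockmeyer [NS95] forces a fast algorithm to produce a cover that is locally invariant.

**Proof of Theorem 1.3.** Consider a $T$-round algorithm that computes a cover of radius $\rho$ and diversity at most $F$, where $F$ is an integer.

*Fixing the random bits.* We argue as in [CKP19]. Let $N$ be the largest integer with $N!<n$, so that $\log^*N=\log^*n-O(1)$. Add $n-N$ isolated nodes to $G_N$, and order the ports of each node by position. Consider the $N!$ assignments of the IDs $1,\dots,N$ to $G_N$. By a union bound, we can fix a random string for each ID such that the algorithm succeeds on all these assignments.

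*Making the output invariant.* The *pattern* of a node $x$ is the family of sets $X-x$, where $X$ ranges over the clusters of $x$. These sets lie in $[-2\rho k,2\rho k]$, so the number of possible patterns depends only on $D$ and $\rho$.

Let $r=k(T+1)$. If the positions $x-r,\dots,x+r$ exist, the IDs at these positions determine the pattern of $x$. Color each set of $2r+1$ IDs by the pattern obtained when they are placed there in increasing order.

The Ramsey bound of [ER52] is a tower whose height is linear in the size of the colored sets. It gives a constant $c=c(D,\rho)$ such that, if $\log^*N\ge cr$, there is a monochromatic set of $2r+1+4\rho k$ IDs. Place these IDs consecutively in increasing order, with middle node $x$. Then all nodes $y$ with $|y-x|\le2\rho k$ have the same pattern $\Pi$.

*Counting.* Let $S\in\Pi$ and $s\in S$. Node $x+s$ lies in the cluster $x+S$, so $S-s\in\Pi$. These $|S|$ translates are distinct, and hence $|S|\le|\Pi|\le F$.

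The clusters of $x$ contain its $2k-2$ neighbors, so $F(F-1)\ge2^D-2$. This forces $F\ge2$, and therefore $F^2\ge2^D$. Consequently, $F<2^{D/2}$ implies $cr>\log^*N$, that is, $T=\Omega(\log^*n)$. ∎

### 5.2 Quadratic Diversity in Sublogarithmic Time

We use the classical fact that a fast algorithm cannot distinguish a graph of high girth from a tree [Lin92].

**Proof of Theorem 1.5.** Let $k=\lfloor D/2\rfloor\ge3$.

*Construction.* Choose a prime $p$ with $k\le p\le2k$. Let $J$ be the bipartite graph on two copies of $\{0,\dots,k-1\}\times\mathbb F_p$ in which $(x,y)$ is adjacent to $(a,b)$ if $y=ax+b$. It is $k$-regular and has no $4$-cycle.

For every $g\ge4$, there is a $k$-regular graph $H$ with girth at least $g$ and at most $4k^g$ nodes [ES63]. Replace each node $x$ of $H$ by a clique $K_x$ of size $kp$. For each edge $\{x,y\}$ of $H$, place a copy of $J$ between $K_x$ and $K_y$, and call its edges *cross edges*. The resulting graph $G$ has $N\le8k^{g+2}$ nodes and $k^2N/2$ cross edges.

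Take $g=2T+6$. If $\varepsilon$ is small enough, then $N\le n$. Add isolated nodes to reach $n$ nodes.

*Locally, the diversity is small.* For a node $x$ of $H$, the ball of radius $T+2$ around $x$ induces a tree, which we root at $x$. Obtain $G_x$ from $G$ by keeping only the edges within and between the cliques of this tree.

Cover $G_x$ by these cliques, by singletons for the isolated nodes, and by the sets $\{v\}\cup(N(v)\cap K_z)$, where $v\in K_y$ and $z$ is a child of $y$. A node outside $K_x$ lies in at most $1+(k-1)+k\le D$ of these cliques. A node of $K_x$ lies in $1+k\le D$ of them. So the algorithm succeeds on $G_x$ with probability at least $1/2$.

*Indistinguishability.* Run the algorithm on $G$, and let $\mathcal C$ be the family of cliques that are output by all their members. The outputs of the nodes in $N[K_x]$ have the same joint distribution in $G$ and in $G_x$. They determine which edges at $K_x$ are covered by $\mathcal C$. Hence $\mathcal C$ covers at least $k^2N/4$ cross edges in expectation.

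*Counting.* Since $H$ has no triangle, a clique $C$ of $G$ meets at most two of the sets $K_x$. If it meets two, then it meets one of them in a single node, because $J$ has no $4$-cycle. So $C$ contains fewer than $|C|$ cross edges. It follows that
$$\mathbb E\Big[\sum_{C\in\mathcal C}|C|\Big]\ \ge\ k^2N/4 .$$
Thus some node of some $K_x$ outputs at least $k^2/4$ clusters in expectation. It does the same in $G_x$, which has diversity at most $D$. ∎
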